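\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\hpi}{\hat{\boldsymbol{\pi}}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\Sigpi}{\bSigma_{\hat{\pi}}}
\newcommand{\Sighatpi}{\widehat{\bSigma}_{\hat{\pi}}}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
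\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof for the Paired-Multinomial $F$-Test and Its Extension to Unbounded Sequencing Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microbiome studies that sample each subject twice produce dependent pairs of overdispersed multinomial counts. Shi and Li (2017) proposed an $F$-test of equal mean compositions for such data, and their main theorem gives its asymptotic level. This paper presents a short, self-contained proof of that theorem. The covariance estimator is written in terms of weighted averages of bounded variables, so that Chebyshev's inequality, the central limit theorem and Slutsky's theorem complete the argument. Neither the exact expectation of the estimator nor any perturbation analysis of pseudoinverses is needed, and the sequencing depths may be unbounded. A nondegeneracy condition that is implicit in the original proof is made explicit, and the theorem is shown to be false without such a condition.
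\end{abstract}

\section{Introduction}

A sequenced microbiome sample is usually reported as a vector of read counts, one for each taxon. The total count, or depth, varies among samples, and the counts are more variable than a multinomial model allows. For two independent groups, tests that account for this overdispersion were given by \citet{Wilson} and \citet{LaRosa}. For two measurements on the same subjects, \citet{ShiLi} introduced the paired multinomial (PairMN) model and a statistic of Hotelling's type. Their Theorem~1 calibrates this statistic by an $F$-distribution, and all of their procedures on a taxonomic tree rest on it.

The proof of \citet{ShiLi} has two parts. The first uses the exact expectations of several mean-square matrices to show that the error of the covariance estimator tends to zero when the depths are bounded. The second passes to Moore--Penrose inverses through a change of basis, a Neumann series, two eigendecompositions and the verification of a generalized-inverse identity. In that part the true covariance is handled as a fixed matrix of maximal rank. It actually tends to zero, so the error has to be controlled relative to its size.

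General results on Wald statistics do not supply this control. The theory for singular covariance matrices \citep{Moore,Andrews} takes a consistent estimator as given. \citet{HansenLee} prove relative consistency for clusters of unequal and unbounded sizes, but for the sandwich estimator. The PairMN estimator is built instead from between- and within-subject mean squares, as in the variance components analysis of \citet{LandisKoch}.

In this paper both parts of the original proof are replaced. The main observation is that the estimator is a sum of a few weighted averages, in which every weight and every outer coefficient is at most of the order of the largest share of reads held by one subject. Chebyshev's inequality then gives the error with a rate, from the moments of a single subject. The pseudoinverse disappears after standardizing by the exact covariance on the hyperplane of contrasts. Such standardization is a familiar device, used for example in Theorems~2--4 of \citet{HansenLee}, and no novelty is claimed for it.

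Section~\ref{sec:model} recalls the model, and Section~\ref{sec:test} states the lemma and the theorem. Section~\ref{sec:nondeg}, which is not used in their proofs, determines the null models for which the original statement is true. Section~\ref{sec:discuss} is a short discussion, and the proofs are in the Appendix.

\section{Paired Multinomial Distribution and Its Moments}\label{sec:model}

Consider $n$ independent subjects and a fixed number $d\ge2$ of taxa, with $n>d$. In the PairMN model, subject $i$ has two random probability vectors $\bP_{i1},\bP_{i2}\in\mathbb{R}^d$ with
$$\Exp\bP_{it}=\bpi_t,\qquad \Var\bP_{it}=\bSigma_t,\qquad \Cov(\bP_{i1},\bP_{i2})=\bSigma_{12},\qquad t=1,2.$$
Their distribution is otherwise arbitrary and may depend on $i$. Given these vectors, the counts $\X_{it}\sim\mbox{Multinomial}(N_{it},\bP_{it})$ are drawn independently. The depths $N_{it}$ are nonrandom. For the test statistic to be defined, they must satisfy $N_{it}\ge1$ and $N_{\cdot t}=\sum_iN_{it}>n$.

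For a probability vector $\mathbf{p}$, let $\bM(\mathbf{p})=\diag(\mathbf{p})-\mathbf{p}\mathbf{p}^\top$ be the covariance of one multinomial draw. Define
$$\hpi_{it}=\X_{it}/N_{it},\qquad \bW_t=\Exp\bM(\bP_{it})=\bM(\bpi_t)-\bSigma_t.$$
Conditioning on $(\bP_{i1},\bP_{i2})$ gives
\begin{equation}\label{eq:moments}
\begin{gathered}
\Exp\hpi_{it}=\bpi_t,\qquad \Var\hpi_{it}=\bSigma_t+\bW_t/N_{it},\qquad \Cov(\hpi_{i1},\hpi_{i2})=\bSigma_{12},\\
\Exp\bM(\hpi_{it})=\bM(\bpi_t)-\Var\hpi_{it}=(1-1/N_{it})\bW_t.
\end{gathered}
\end{equation}
The depths are summarized by
$$w_{it}=N_{it}/N_{\cdot t},\qquad \varepsilon=\max_{i,t}w_{it},\qquad q_{st}=\sum_{i=1}^nw_{is}w_{it}\le\varepsilon.$$
The pooled compositions are $\hpi_t=\sum_iw_{it}\hpi_{it}$. By \eqref{eq:moments},
\begin{equation}\label{eq:sigma}
\Sigpi=\Var(\hpi_1-\hpi_2)=\sum_{t=1}^2\left\{q_{tt}\bSigma_t+\frac{\bW_t}{N_{\cdot t}}\right\}-q_{12}\big(\bSigma_{12}+\bSigma_{12}^\top\big).
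\end{equation}

\section{Null Distribution of the Test for Paired Multinomial Samples}\label{sec:test}

The hypothesis to be tested is $H_0:\bpi_1=\bpi_2$. \citet{ShiLi} estimate $\Sigpi$ by
\begin{equation}\label{eq:sigmahat}
\begin{split}
\Sighatpi={}&\sum_{t=1}^2\left\{\frac{\bS_t+(N_{ct}-1)\bG_t}{N_{ct}N_{\cdot t}}+\frac{\sum_iN_{it}^2-N_{\cdot t}}{N_{ct}N_{\cdot t}^2}(\bS_t-\bG_t)\right\}\\
&-q_{12}\big(\widehat{\bSigma}_{12}+\widehat{\bSigma}_{12}^\top\big),
\end{split}
\end{equation}
where, in the present notation, $N_{ct}=(1-q_{tt})N_{\cdot t}/(n-1)$ and
\begin{align*}
\bS_t&=\frac{1}{n-1}\sum_{i=1}^nN_{it}(\hpi_{it}-\hpi_t)(\hpi_{it}-\hpi_t)^\top,\\
\bG_t&=\frac{1}{N_{\cdot t}-n}\sum_{i=1}^nN_{it}\bM(\hpi_{it}),\\
\widehat{\bSigma}_{12}&=\frac{1}{n-1}\sum_{i=1}^n\frac{N_{i1}+N_{i2}}{N_{c1}+N_{c2}}(\hpi_{i1}-\hpi_1)(\hpi_{i2}-\hpi_2)^\top.
\end{align*}
All limits are taken as $n\to\infty$, and the depths may depend on $n$. Since $d$ is fixed, orders of magnitude can be read entrywise or in any matrix norm.

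\begin{lemma}\label{lem:cov}
If $\varepsilon\to0$, then $\Sighatpi-\Sigpi=O_p(\varepsilon^{3/2})$.
\end{lemma}

The test statistic is
$$F=\frac{n-d+1}{(n-1)(d-1)}(\hpi_1-\hpi_2)^\top\Sighatpi^\dagger(\hpi_1-\hpi_2),$$
where $\dagger$ is the Moore--Penrose inverse. Everything below holds whether or not negative eigenvalues of $\Sighatpi$ are first set to zero. Let $\lambda$ be the smallest eigenvalue of $\Sigpi$ on the hyperplane of contrasts $\cH=\{\mathbf{x}\in\mathbb{R}^d:\mathbf{1}^\top\mathbf{x}=0\}$.

\begin{theorem}\label{th:test}
Suppose that $H_0$ holds and that
\begin{equation}\label{eq:cond}
\lambda/\varepsilon^{3/2}\to\infty.
\end{equation}
Then $(d-1)F\to\chi^2_{d-1}$ in distribution, and for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:level}
\Prob\big(F>F^{-1}_{d-1,n-d+1}(1-\alpha)\big)\to\alpha.
\end{equation}
Hence the $p$-value $1-F_{d-1,n-d+1}(F)$ is asymptotically uniform.
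\end{theorem}

\begin{remark}\label{rem:original}
This contains Theorem~1 of \citet{ShiLi}. They assume $N_{it}\le N$ for a fixed $N$, so that $\varepsilon\le N/n$. Their proof also treats $\Sigpi$ as fixed and invertible on $\cH$, which on the correct scale means $\liminf n\lambda>0$. Then $\lambda/\varepsilon^{3/2}$ is at least of order $\sqrt n$. More generally, if $\liminf n\lambda>0$, then \eqref{eq:cond} holds for depths of any size with $\varepsilon=o(n^{-2/3})$.
\end{remark}

\section{Analysis of the Nondegeneracy Condition}\label{sec:nondeg}

The statement in \citet{ShiLi} does not list a nondegeneracy condition, so it is worth checking that \eqref{eq:cond} gives nothing away. Fix parameters with $\bpi_1=\bpi_2=\bpi$, and define
$$\bGamma=\bW_1+\bW_2+\Var(\bP_{i1}-\bP_{i2})=2\bM(\bpi)-\bSigma_{12}-\bSigma_{12}^\top.$$
This matrix is nonnegative definite, satisfies $\bGamma\mathbf{1}=\mathbf{0}$ and does not involve the depths.

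\begin{proposition}\label{prop:nondeg}
Let $r$ be the rank of $\bGamma$.
\begin{enumerate}
\item[(a)] If $r=d-1$, then $\liminf n\lambda>0$ for all bounded depths, so Theorem~\ref{th:test} applies.
\item[(b)] If $r<d-1$ and all $N_{it}=2$, then $(d-1)F\to\chi^2_r$ in distribution, so \eqref{eq:level} fails.
\item[(c)] There is a null model with $d=2$, $r=0$ and $N_{it}\le4$ in which $\Sigpi$ has rank $d-1$ for every $n$, but the test at $\alpha=0.05$ rejects with probability tending to $0.2$.
\end{enumerate}
\end{proposition}

By (a) and (b), Theorem~\ref{th:test} covers every null model for which the asymptotic $F$-distribution is valid for all bounded depths. By (c), even the inequality ``asymptotic size at most $\alpha$'' is false without some condition. The condition $r=d-1$ is mild. The matrix $\bM(\mathbf{p})$ is positive definite on $\cH$ when $\mathbf{p}$ has no zero entry, so it suffices that $\bP_{i1}$ or $\bP_{i2}$ contains all $d$ taxa with positive probability.

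\section{Discussion}\label{sec:discuss}

The validity of the paired-multinomial test comes down to a comparison of two numbers: the covariance is estimated with error $O_p(\varepsilon^{3/2})$, and its smallest relevant eigenvalue is $\lambda$. The exact unbiasedness of $\Sighatpi$ plays no role. The multinomial assumption enters the proof of Theorem~\ref{th:test} only through \eqref{eq:moments}, so the result holds for any independent pairs of observed compositions with these moments. As in the original theorem, $d$ is fixed, and subtrees whose size grows with $n$ are not treated.

\section*{Appendix - Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:cov}}

Write $\approx$ for equality up to $O_p(\varepsilon^{1/2})$. An average of independent, uniformly bounded variables, with nonrandom weights $0\le v_i\le\varepsilon$ summing to one, has variance $O(\sum_iv_i^2)=O(\varepsilon)$. By Chebyshev's inequality it is $\approx$ its mean. In particular, $\hpi_t\approx\bpi_t$.

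Since $(n-1)N_{ct}=(1-q_{tt})N_{\cdot t}$, the matrices $\bS_t/N_{ct}$ and $\widehat{\bSigma}_{12}$ are, up to factors $1+O(\varepsilon)$, averages of bounded products with the weights $w_{it}$ and $(N_{i1}+N_{i2})/(N_{\cdot1}+N_{\cdot2})\le\varepsilon$. Replacing the centers $\hpi_t$ by $\bpi_t$ changes these averages by $O_p(\varepsilon^{1/2})$ and makes their terms independent. A third such average is $\bB_t=\sum_iw_{it}\bM(\hpi_{it})=(1-n/N_{\cdot t})\bG_t$. Reading the means from \eqref{eq:moments},
\begin{equation}\label{eq:averages}
\frac{\bS_t}{N_{ct}}\approx\bSigma_t+\frac{n}{N_{\cdot t}}\bW_t,\qquad
\widehat{\bSigma}_{12}\approx\bSigma_{12},\qquad
\bB_t\approx\Big(1-\frac{n}{N_{\cdot t}}\Big)\bW_t.
\end{equation}

Fix $t$ and write $q=q_{tt}$. Collecting the coefficients of $\bS_t$ and $\bG_t$ turns the expression in braces in \eqref{eq:sigmahat} into
\begin{equation}\label{eq:collect}
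q\frac{\bS_t}{N_{ct}}+\Big(\frac{1}{N_{\cdot t}}-\frac{q}{N_{ct}}\Big)\bG_t
=q\frac{\bS_t}{N_{ct}}-\frac{\beta}{1-q}\bB_t,\qquad \beta=\frac{nq-1}{N_{\cdot t}-n}.
\end{equation}
Here $0\le\beta\le\varepsilon$, because $nq\ge1$ by the Cauchy--Schwarz inequality and
$$nq-1\le N_{\cdot t}\,q-1=\sum_iw_{it}(N_{it}-1)\le\varepsilon(N_{\cdot t}-n).$$
Since also $q\le\varepsilon$, \eqref{eq:averages} shows that \eqref{eq:collect} is within $O_p(\varepsilon^{3/2})$ of
$$q\Big(\bSigma_t+\frac{n}{N_{\cdot t}}\bW_t\Big)-\frac{nq-1}{N_{\cdot t}}\bW_t=q\bSigma_t+\frac{\bW_t}{N_{\cdot t}},$$
which is the expression in braces in \eqref{eq:sigma}. Finally, $q_{12}\le\varepsilon$ and \eqref{eq:averages} give $q_{12}(\widehat{\bSigma}_{12}-\bSigma_{12})=O_p(\varepsilon^{3/2})$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{th:test}}

By \eqref{eq:sigma}, $\lambda=O(\varepsilon)$, so \eqref{eq:cond} implies $\varepsilon\to0$ and $\varepsilon^2/\lambda\to0$. The vectors $\hpi_{it}-\bpi_t$ lie in $\cH$, and the symmetric matrices $\Sigpi$ and $\Sighatpi$ annihilate $\mathbf{1}$. All vectors and operators are therefore taken on $\cH$, where $\Sigpi$ is invertible for large $n$. Under $H_0$,
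$$\bZ=\Sigpi^{-1/2}(\hpi_1-\hpi_2)=\sum_{i=1}^n\Sigpi^{-1/2}\big\{w_{i1}(\hpi_{i1}-\bpi_1)-w_{i2}(\hpi_{i2}-\bpi_2)\big\}$$
has covariance $\bI$. Its summands are independent, centered and uniformly of norm $O(\varepsilon/\sqrt\lambda)\to0$, so Lindeberg's central limit theorem gives $\bZ\to N(\mathbf{0},\bI)$ in distribution. By Lemma~\ref{lem:cov},
$$\bR=\Sigpi^{-1/2}\Sighatpi\Sigpi^{-1/2}=\bI+O_p(\varepsilon^{3/2}/\lambda)\to\bI\quad\mbox{in probability}.$$
Thus, with probability tending to one, $\Sighatpi$ is positive definite on $\cH$. In that event no eigenvalue is truncated and $\Sighatpi^\dagger$ is the ordinary inverse on $\cH$, so
$$(d-1)F=\frac{n-d+1}{n-1}\,\bZ^\top\bR^{-1}\bZ.$$
Since $\dim\cH=d-1$, Slutsky's theorem gives $(d-1)F\to\chi^2_{d-1}$. The number $(d-1)F^{-1}_{d-1,n-d+1}(1-\alpha)$ tends to the $1-\alpha$ quantile of this continuous distribution, and \eqref{eq:level} follows. \hfill$\square$

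\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:nondeg}}

(a) Let $N_{it}\le N$, and let $\succeq$ denote the nonnegative definite order. By \eqref{eq:sigma}, $\Sigpi=\bA+\sum_t\bW_t/N_{\cdot t}$ with $\bA=\Var\sum_i(w_{i1}\bP_{i1}-w_{i2}\bP_{i2})\succeq0$. Since $N/N_{\cdot t}\ge q_{tt}$ and $q_{11}+q_{22}\ge2q_{12}$,
$$N\Sigpi\succeq\bA+\sum_tq_{tt}\bW_t=(q_{11}+q_{22})\bM(\bpi)-q_{12}\big(\bSigma_{12}+\bSigma_{12}^\top\big)\succeq q_{12}\bGamma.$$
As $q_{12}\ge\min_iw_{i1}\ge1/(nN)$, it follows that $n\Sigpi\succeq\bGamma/N^2$.

\medskip
(b) With equal depths, $\beta=0$ in \eqref{eq:collect}, and $n\Sighatpi$ is the sample covariance of the differences $\hpi_{i1}-\hpi_{i2}$. These have mean zero and covariance $n\Sigpi=\bGamma-(\bW_1+\bW_2)/2$, which lies between $\bGamma/2$ and $\bGamma$. They therefore lie almost surely in the range of $\bGamma$. If $r\ge1$, the proof of Theorem~\ref{th:test} with this range in place of $\cH$ gives the limit $\chi_r^2$. If $r=0$, then $F=0$.

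\medskip
(c) Let $\bP_{i1}=\bP_{i2}=(\xi_i,1-\xi_i)^\top$ with independent $\xi_i\sim\mbox{Bernoulli}(1/5)$. Let every depth be $2$, except that the second sample of subject $1$ has depth $4$. Then
$$\bG_t=0,\qquad q_{11}=q_{12}=\frac1n,\qquad q_{22}-\frac1n=\frac{n-1}{n(n+1)^2},\qquad N_{ct}\to2.$$
The first coordinates $b_t$ of $\hpi_t$ satisfy $b_1-b_2=(b_1-\xi_1)/(n+1)$. This is not constant, so $\Sigpi$ has rank one.

The $(1,1)$ entry of $\bS_t/N_{ct}$ is $u_t=b_t(1-b_t)/(1-q_{tt})$. Since $\sum_iN_{it}(\xi_i-b_1)(\xi_i-b_2)=\sum_iN_{it}(\xi_i-b_t)^2$, that of $\widehat{\bSigma}_{12}$ is $(N_{c1}u_1+N_{c2}u_2)/(N_{c1}+N_{c2})$. By \eqref{eq:collect}, that of $\Sighatpi$ is
$$s=\Big(q_{22}-\frac1n\Big)u_2+\frac{N_{c2}-N_{c1}}{N_{c1}+N_{c2}}\cdot\frac{u_1-u_2}{n}.$$
Almost surely $b_t\to1/5$, $u_2\to4/25$ and $u_1-u_2=O(1/n)$, so $n^2s\to4/25$. For $d=2$ and $s>0$ the statistic is $F=(b_1-b_2)^2/s$. It therefore tends almost surely to $(5\xi_1-1)^2/4$, which equals $4$ with probability $1/5$ and $1/4$ otherwise. The critical value tends to $3.84\ldots$, so the rejection probability tends to $1/5$. \hfill$\square$

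\end{document}
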